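\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Ch}{\widehat{\mathcal C}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Inference on Estimated Clusters in a Growing Sample:\\ The Minimax Average Cost of Double Dipping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference on the means of clusters that an arbitrary procedure selects from a panel of $N$ units, using all the data available at the current date. Risk is the squared error, weighted by cluster size, scaled by the sample length and averaged over evaluation dates. The sample means of the clusters can have risk of order $N$. We give a recursive estimator whose risk is at most $\{1+o(1)\}P\sqrt{(K-1)N}/2$ for $K$ clusters and $P$ moment conditions, when the errors are martingale differences with identity conditional covariance, the sample is much longer than $\sqrt N$ and the evaluation window is long. Our main theorem shows that this is the asymptotic minimax risk, constant included, in Gaussian panels in which the clustering may use covariates. The order $\sqrt N$ is unavoidable even for known procedures that use only the time averages. Averaging over dates is also necessary: at a single prespecified date, with covariates, no estimator improves on the sample means in the worst case. Under stationarity, $\beta$-mixing and a kurtosis bound, we obtain a feasible, conservative test of clustered equal predictive ability whose date-averaged Type I error is asymptotically controlled for any $N$, any clustering procedure and any cross-sectional covariance matrix.
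\end{abstract}

\section{Introduction}\label{sec:intro}

The tests of equal predictive ability (EPA) of \cite{dm95} and \cite{gw06} were extended to panels with known clusters by \cite{apuy24} and \cite{qtz24}. Akg\"un, Pirotte, Urga and Yang (\citeyear{apuy25}, APUY hereafter) test clustered EPA (C-EPA) when the clusters are estimated by Panel Kmeans. They correct for double dipping, the use of one sample both to choose and to test a hypothesis, by conditioning on the selected partition, as \cite{gbw24} and \cite{cw23} do for independent observations. Their theory holds for a fixed number of units $N$ and is not uniform in the means.

It is in large panels that double dipping does most harm. With weak cross-sectional dependence (CSD) and $t$ observations, the mean of a large predetermined cluster is estimated with an error of order $(Nt)^{-1/2}$. If the cluster is selected from the data, its sample mean can be biased by an amount of order $t^{-1/2}$, which cancels the whole gain from pooling units. Simultaneous intervals of the Scheff\'e type \citep{berk13} accept this loss. Sample splitting \citep{pw23} and randomization \citep{tt18} avoid it, but they change the clusters. This raises the question of how much accuracy must be lost when the researcher keeps the clusters obtained from the whole sample, by whatever method.

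The main contribution of this paper is to answer this question, including the constant, for a researcher who repeats the analysis as the evaluation sample grows. Our criterion averages over the evaluation dates. At each date, the inference concerns the clusters selected at that date and uses no later observation. The results are of four kinds.

First, we propose a recursive estimator that needs only the output of the clustering procedure. With martingale difference errors, the leading term of its risk bound is $(\sigma^2+\sigma\tau)/2$, where $\sigma^2$ bounds the variance attached to predetermined clusters and $\tau^2$ the total variance of the panel (Theorem~\ref{thm:upper}). The sample means can have risk of order $\tau^2$. Under weak CSD, the error for a large cluster thus falls from $t^{-1/2}$ to $N^{-1/4}t^{-1/2}$. Neither normality nor separation of the clusters is assumed.

Second, we prove that this estimator is asymptotically minimax. In Gaussian panels with identity covariance, a sample much longer than $\sqrt N$ and a long evaluation window, the minimax risk over procedures that may use covariates is $\{1+o(1)\}P\sqrt{(K-1)N}/2$ (Theorem~\ref{thm:main}). The proof constructs a least favorable clustering, in which units slowly change clusters so as to renew the uncertainty about the cluster means as fast as new data remove it.

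Third, we obtain a feasible test of C-EPA, and simultaneous confidence regions for the cluster means, for stationary $\beta$-mixing panels with bounded kurtosis and an unknown covariance matrix (Theorem~\ref{thm:test}). The date-averaged error is asymptotically controlled uniformly over the means and the clustering procedures, with no restriction on $N$.

Fourth, we show that two natural ways of strengthening these results fail. The order $\sqrt N$ is still required when the clusters are a known function of the time averages (Theorem~\ref{thm:averages}). And the average over dates cannot be replaced by a single date, at which the sample means are minimax if the clustering may use covariates, even with i.i.d.\ data (Proposition~\ref{prop:fixed}).

Conditional inference has recently been extended to latent group regressions \citep{ao25} and to an unknown covariance matrix \citep{cg26}; see \cite{npw26} for a review. These methods give a guarantee for each selection outcome, which ours does not, but they rely on Gaussian laws or limits and on a description of the selection event. \cite{assure25} estimate the value of threshold selections at nearly parametric rates in a Gaussian model with known variances, by exploiting the form of the rule. Adaptive data analysis \citep{dwork15}, including its version for growing samples \citep{mr25}, allows arbitrary analysts but denies them access to the raw data. \cite{gnsw24} give learning algorithms whose population loss cannot be estimated at a fixed sample size, a conclusion similar in spirit to Proposition~\ref{prop:fixed}.

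Our upper bounds use the potential argument of online least squares \citep{clw96}. Once the problem is cast as an online regression started at the sample mean, that argument already yields the order $\sqrt N$, although not the optimal constant. Correcting a running estimate along the directions that are queried is also the idea of \cite{hr10}. The minimax lower bound is guided by the evolution of the posterior covariance in stochastic localization \citep{eldan20}, and it embeds a martingale in a Gaussian variable, in the spirit of \cite{emz20}.

Section~\ref{sec:setup} describes the framework and the estimator, and Section~\ref{sec:ass} gives the assumptions and a lemma. Section~\ref{sec:main} contains the risk bound, the minimax theorem and the test. Section~\ref{sec:ext} treats procedures based on time averages, a single date and time-varying means, and Section~\ref{sec:conc} concludes. All proofs are in the supplement.

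{\em Notation.}\; $\norm{\cdot}$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, $\lambda_{\max}$ is the largest eigenvalue, and $A\preceq B$ means that $B-A$ is positive semidefinite. The letters $c$ and $C$ stand for positive constants that can change between occurrences.

\section{Setup and Preliminaries}\label{sec:setup}

\subsection{Framework and hypotheses}

Let $Z_{it}\in\mathbb R^P$ be the loss differential of two forecasts for unit $i$ at date $t$, multiplied by a vector of $P$ testing functions. Stack these in $Z_t\in\mathbb R^{NP}$ and write $Z_t=\mu+V_t$, where $\mu=(\mu_1',\dots,\mu_N')'$ is unrestricted and $\E V_t=0$. Let $\bar Z_t=t^{-1}\sum_{s\le t}Z_s$. The information available at date $t$ forms a filtration $\mathcal F_t$, which contains $Z_1,\dots,Z_t$ and possibly covariates and random draws.

\begin{definition}
A clustering procedure is a sequence of $\mathcal F_t$-measurable partitions $\Ch_t$ of $\{1,\dots,N\}$ into at most $K$ non-empty clusters.
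\end{definition}

This covers Panel Kmeans with any initializations and any rule for choosing among at most $K$ clusters. It also covers clustering on whole trajectories, on covariates, or by judgment. Throughout, $K\ge2$ and $P\geq1$ are fixed.

For a partition $\mathcal C$, let $\theta_k(\mathcal C)=|\mathcal C_k|^{-1}\sum_{i\in\mathcal C_k}\mu_i$. Let $\Pi(\mathcal C)$ be the orthogonal projection on $\mathbb R^{NP}$ that replaces the entries of each unit by their averages over its cluster. Let $\Pi^\circ(\mathcal C)=\Pi(\mathcal C)-\Pi_o$, where $\Pi_o$ replaces them by their averages over the panel. The C-EPA and homogeneity hypotheses for the selected clusters are
\[
\mathcal H_{0,t}:\ \Pi(\Ch_t)\mu=0,\qquad \mathcal H^{homo}_{0,t}:\ \Pi^\circ(\Ch_t)\mu=0 .
\]
We write $\Pi_t$ for either $\Pi(\Ch_t)$ or $\Pi^\circ(\Ch_t)$, and $q$ for the corresponding bound $KP$ or $(K-1)P$ on its rank. The parameter of interest at date $t$ is $\Pi_t\mu$. If an estimator $\hat\vartheta_t$ assigns $\hat\theta_k$ to the units of cluster $k$, then
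\begin{equation}\label{eq:loss}
\norm{\hat\vartheta_t-\Pi(\Ch_t)\mu}^2=\sum_k|\Ch_{t,k}|\,\norm{\hat\theta_k-\theta_k(\Ch_t)}^2 .
\end{equation}

\subsection{Averaging over evaluation dates}

The analysis is carried out at the dates $T\le t<T'$. Sums over $t$ run over this window unless stated otherwise. Let $L=\sum_t t^{-1}$, which is close to $\log(T'/T)$, and define the weights $\omega_t=1/(tL)$.

\begin{definition}\label{def:risk}
The risk of a sequence of $\mathcal F_t$-measurable estimators $\hat\vartheta_t$ is
\[
\mathcal R(\hat\vartheta)=\sum_t\omega_t\,t\,\E\norm{\hat\vartheta_t-\Pi_t\mu}^2=\frac1L\sum_t\E\norm{\hat\vartheta_t-\Pi_t\mu}^2 .
\]
The average Type I error of a sequence of tests is $\sum_t\omega_t\Pr[\text{reject at date }t,\ \Pi_t\mu=0]$.
\end{definition}

Each term of the last sum is the probability that APUY control for their merged C-EPA test. The averages also describe a single analysis whose sample length is independent of the data and equals $t$ with probability $\omega_t$.

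Two benchmarks are useful. Suppose that $Z_t\sim iid\,\mathcal N(\mu,I_{NP})$, and consider the naive estimator $\Pi_t\bar Z_t$. For $K$ predetermined clusters its risk is $q$. For estimated clusters its risk is at most
\begin{equation}\label{eq:naive}
\mathcal R_{naive}=\E\max_{\Pi}\norm{\Pi G}^2,\qquad G\sim\mathcal N(0,I_{NP}),
\end{equation}
where $\Pi$ ranges over the possible values of $\Pi_t$. This bound is attained by the global Kmeans solution when $\mu=0$. Splitting the units by the sign of their first entry in $G$ shows that $\mathcal R_{naive}\ge\{2/\pi-o(1)\}N$.

\subsection{The recursive estimator}

For $0<\rho<t$ and a symmetric matrix $0\preceq M\preceq I$, let
\[
A_t(M)=\left(\frac{tI-\rho M}{t+1}\right)^{1/2}.
\]
Our estimator is $\tilde\vartheta_t=\Pi_t\tilde\mu_t$, where
\begin{equation}\label{eq:rec}
\tilde\mu_T=\bar Z_T,\qquad \tilde\mu_{t+1}=A_t(\Pi_t)\tilde\mu_t+[I-A_t(\Pi_t)]Z_{t+1}.
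\end{equation}
Since $\sqrt{t+1}\,A_t(\Pi_t)=\sqrt t\,(I-\Pi_t)+\sqrt{t-\rho}\,\Pi_t$, an update takes $O(NP)$ operations. The sample mean gives a new observation a weight of about $1/t$ in every direction. The recursion gives it about $(1+\rho)/(2t)$ in the directions just selected, and about $1/(2t)$ in all others. A selection error in the current clusters is therefore corrected quickly. A procedure can keep exposing large errors only by moving to new directions, and the total error available to it is limited.

\section{Assumptions and a Basic Lemma}\label{sec:ass}

We use two alternative assumptions. The first leads to a finite-sample bound.

\begin{assumption}\label{ass:mds}
For some $0<\sigma\le\tau$: (a) $\E(V_t\mid\mathcal F_{t-1})=0$ and $\E\norm{V_t}^2\le\tau^2$ for $t\ge1$; (b) $\E\norm{\Pi_tV_{t+1}}^2\le\sigma^2$ for $t\ge T$.
\end{assumption}

For one-step forecasts, the martingale property holds with $\mu=0$ when conditional EPA holds for every unit. Part (b) holds for every procedure if the $q$ largest eigenvalues of the conditional covariance matrix of $V_{t+1}$ sum to at most $\sigma^2$. Under weak CSD, $\sigma^2$ is bounded and $\tau^2$ is of order $N$.

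The second assumption allows serial correlation. For integers $0\le l<b$, let $Y_j$ be the average of $Z_t$ over $(j-1)b+l<t\le jb$, and let $\Xi=b\,\mathrm{Var}(Y_1)$, which plays the role of the long-run covariance matrix. Let $\beta(l)$ be the supremum over $t$ of the $\beta$-mixing coefficient between $\mathcal F_t$ and $\sigma(Z_s:s>t+l)$. The law of the data, $N$, $T'$, $b$ and $l$ may all vary with $T$.

\begin{assumption}\label{ass:mix}
(a) $\{Z_t\}$ is strictly stationary with finite variances, and $\Xi\ne0$. (b) For a fixed $C$ and all $x\in\mathbb R^{NP}$, $\E[x'(Y_1-\mu)]^4\le C\{\E[x'(Y_1-\mu)]^2\}^2$. (c) $T=Jb$ and $T'=J'b$ for integers $J\to\infty$ and $J'\ge2J$, and $J'\beta(l)\to0$.
\end{assumption}

The matrix $\Xi$ is otherwise arbitrary and may be singular. If $\beta(l)\le CNe^{-cl}$, a gap $l$ proportional to $\log(NT')$ is enough for the last condition. Both cases rest on the following inequality.

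\begin{lemma}\label{lem:step}
Let $e$, $\rho\in(0,t)$ and $0\preceq M\preceq I$ be measurable with respect to a $\sigma$-field $\mathcal A$. Let $V$ be square integrable with $\E(V\mid\mathcal A)=0$, and put $A=A_t(M)$ and $e^+=Ae+(I-A)V$. Then
\begin{enumerate}[label=(\alph*)]
\item $\displaystyle (I-A)^2\preceq\frac{I+(2\rho+\rho^2)M}{4(t+1)(t-\rho)}$;
\item $\displaystyle (t+1)\E(\norm{e^+}^2\mid\mathcal A)+\rho\,e'Me\le t\norm e^2+\frac{\E[\norm V^2+(2\rho+\rho^2)V'MV\mid\mathcal A]}{4(t-\rho)}$.
\end{enumerate}
\end{lemma}

The lemma allows any dependence between $M$ and the current error $e$. This is why no description of the selection event is needed.

\section{Estimation and Testing with Unknown Clusters}\label{sec:main}

\subsection{The risk of the recursive estimator}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{ass:mds} holds and that $\rho=\tau/\sigma<T$. Then the estimator defined by \eqref{eq:rec} satisfies
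\begin{equation}\label{eq:upper}
\mathcal R(\tilde\vartheta)\le\frac{T}{T-\rho}\cdot\frac{\sigma^2+\sigma\tau}{2}+\frac{\sigma\tau}{L}.
\end{equation}
\end{theorem}

With identity conditional covariance, the leading term is $(q+\sqrt{qNP})/2$. For the difference between two clusters with $P=1$, it is $(1+\sqrt N)/2$. With $N=86$, the number of units in the application of APUY, this equals $5.1$, whereas $2N/\pi$ is about $55$. The last term of \eqref{eq:upper} is a start-up cost. It vanishes relative to the first in long windows, and it changes only the constant when $T'=2T$.

\subsection{The minimax risk and the main result}

Let $\mathfrak G$ be the class of all joint laws of data and partitions under which, for some $\mu$, each $Z_{t+1}$ is $\mathcal N(\mu,I_{NP})$ and is independent of $(Z_s,\Ch_s)_{s\le t}$. The law of $\Ch_t$ given the data may depend on $\mu$, as it does when the clustering uses informative covariates. Define
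\[
\mathcal R^*=\inf_{\hat\vartheta}\ \sup_{\mathfrak G}\ \mathcal R(\hat\vartheta),
\]
where $\hat\vartheta_t$ is any measurable function of $(Z_s,\Ch_s)_{s\le t}$.

\begin{theorem}\label{thm:main}
Let $K\ge2$ and $P\ge1$ be fixed, and let $N\to\infty$ with $T/\sqrt N\to\infty$. The following results hold for either choice of $\Pi_t$.
\begin{enumerate}[label=(\alph*)]
\item If $T'\ge2T$, then $\mathcal R^*\ge\{1-o(1)\}\,P\sqrt{(K-1)N}/2$.
\item If $T'/T\to\infty$, then
\[
\mathcal R^*=\{1+o(1)\}\,\frac{P\sqrt{(K-1)N}}{2}.
\]
This value is attained by applying \eqref{eq:rec} with $\Pi^\circ(\Ch_t)$ and $\rho=\sqrt{N/(K-1)}$, and estimating the overall mean $\Pi_o\mu$ by $\Pi_o\bar Z_t$.
\end{enumerate}
\end{theorem}

Part (a) is a bound on a Bayes risk. It applies even to an estimator that knows the distribution of the errors and the mechanism generating the partitions. The recursion attains it while using neither.

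\begin{remark}\label{rem:csd}
The constant in Theorem~\ref{thm:upper} is also sharp under CSD. Take a panel in $\mathfrak G$ with $N_0$ units, copy each unit $\kappa$ times, and keep the copies in the same cluster. For $\Pi_t=\Pi^\circ(\Ch_t)$, Assumption~\ref{ass:mds} holds with $\sigma^2=\kappa(K-1)P$ and $\tau^2=\kappa N_0P$. The information is unchanged and the loss is multiplied by $\kappa$. Part (a), applied with $N_0\to\infty$, therefore gives the lower bound $\{1-o(1)\}\sigma\tau/2$ for every $\kappa$.
\end{remark}

\begin{remark}
The following calculation, which is not part of the proof, explains the constant. Let $\Omega$ be $t$ times the posterior covariance matrix of $\mu$. In logarithmic time, $\tr\,\Omega$ has drift at most $\tr\,\Omega-\tr\,\Omega^2$. Suppose that $\Omega$ keeps $q$ large eigenvalues equal to $\lambda$ and about $NP$ eigenvalues equal to $a$. This requires $q\lambda^2\le NPa(1-a)$ to first order. The best choice is $a=1/2$, which gives $q\lambda=\sqrt{qNP}/2$. The proof realizes this configuration with actual partitions, and it keeps the posterior of the cluster means nearly Gaussian.
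\end{remark}

\subsection{A feasible test under serial dependence}\label{sec:test}

Under Assumption~\ref{ass:mix}, we apply the recursion to the block averages. Define
\[
\tilde\mu_J=\frac1J\sum_{j=1}^JY_j,\qquad \widehat\Xi=\frac bJ\sum_{j=1}^J(Y_j-\tilde\mu_J)(Y_j-\tilde\mu_J)'.
\]
Let $\hat\tau^2$ be the trace of $\widehat\Xi$ and $\hat\sigma^2$ the sum of its $q$ largest eigenvalues. Set $\rho=\hat\tau/\hat\sigma$, or $\rho=1$ if $\widehat\Xi=0$. Since $\widehat\Xi$ has rank at most $J$, we have $1\le\rho\le\sqrt J$. Let $M_J=0$ and, for $j>J$, let $M_j$ be the average of $\Pi_t$ over $(j-1)b\le t<jb$. For $j\ge J$, put
\[
\tilde\mu_{j+1}=A_j(M_j)\tilde\mu_j+[I-A_j(M_j)]Y_{j+1},\qquad \tilde\vartheta_t=\Pi_t\tilde\mu_j\quad\text{for }jb\le t<(j+1)b .
\]
The partition $\Ch_t$ may still use every observation up to date $t$. The test rejects $\Pi_t\mu=0$ at level $\alpha$ when
\begin{equation}\label{eq:test}
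t\norm{\tilde\vartheta_t}^2>\frac{\hat\kappa}{\alpha},\qquad \hat\kappa=\left(\frac12+\frac1L\right)(\hat\sigma^2+\hat\sigma\hat\tau).
\end{equation}
In the next result, $\tau^2$ is the trace of $\Xi$ and $\sigma^2$ is the sum of its $q$ largest eigenvalues.

\begin{theorem}\label{thm:test}
Under Assumption~\ref{ass:mix}, the following results hold.
\begin{enumerate}[label=(\alph*)]
\item Uniformly over $\alpha\in(0,1)$, $N$, $\mu$, $\Xi$ and the clustering procedure,
\[
\sum_t\omega_t\Pr\left[\,t\norm{\tilde\vartheta_t-\Pi_t\mu}^2>\hat\kappa/\alpha\,\right]\le\alpha+o(1).
\]
In particular, the average Type I error of \eqref{eq:test} is at most $\alpha+o(1)$.
\item For fixed $\alpha$ and any $c_T\to\infty$, $\sum_t\omega_t\Pr[\text{no rejection at }t,\ t\norm{\Pi_t\mu}^2\ge c_T\hat\kappa]\to0$.
\item $\hat\kappa=O_p(\sigma\tau+\tau^2J^{-1/4})$. If the sub-Gaussian norm of each $x'(Y_1-\mu)$ is at most a fixed multiple of its standard deviation, then $\hat\kappa=O_p(\sigma\tau+\tau^2J^{-1/2})$.
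\end{enumerate}
\end{theorem}

By \eqref{eq:loss}, part (a) gives simultaneous confidence balls for the selected cluster means, with squared radii $\hat\kappa/(\alpha t|\Ch_{t,k}|)$. They locate the clusters that violate EPA without a further multiplicity adjustment. Suppose that $\Xi$ has bounded eigenvalues and that the cluster sizes are proportional to $N$. If $N\to\infty$, the radii are $o_p(t^{-1/2})$ however fast $N$ grows. In the sub-Gaussian case with $N=O(J)$, they are $O_p(N^{-1/4}t^{-1/2})$. Theorem~\ref{thm:averages} below shows that this order cannot be improved for all procedures when $\alpha$ is small.

\begin{remark}
The critical value in \eqref{eq:test} comes from Markov's inequality. The test is therefore conservative, and we claim no optimality for its constant or for its dependence on $\alpha$. Its error is averaged over dates and selection outcomes, and it is not controlled conditionally on each partition.
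\end{remark}

\section{Extensions}\label{sec:ext}

\subsection{Procedures based on the time averages}

The least favorable procedure in Theorem~\ref{thm:main} uses covariates, whereas Panel Kmeans with given $K$ and initializations depends only on $\bar Z_t$. This property does not lower the order of the worst-case error.

\begin{theorem}\label{thm:averages}
There are absolute constants $c>0$ and $N_0$ such that the following holds for $P=1$, every even $N\ge N_0$, every $T\ge1$ and $T'=2T$. There is a procedure in which $\Ch_t$ is a known function of $(t,\bar Z_t)$, with two clusters of equal size, such that for every estimator and some $\mu$,
\[
\sum_t\omega_t\Pr\left[\,t\norm{\hat\vartheta_t-\Pi^\circ(\Ch_t)\mu}^2\ge c\sqrt N\,\right]\ge c\qquad\text{when } Z_t\sim iid\,\mathcal N(\mu,I_N).
\]
\end{theorem}

The procedure in this theorem is not Kmeans, and faster rates may be available for particular algorithms.

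\subsection{A single evaluation date}

Theorem~\ref{thm:upper} allows the error to be large at a small fraction of the dates. Such exceptions cannot be ruled out by any estimator.

\begin{proposition}\label{prop:fixed}
Fix $N$, $T\ge2$ and $\varepsilon>0$. There is a known function $\Ch_T$ of covariates $W_1,\dots,W_T$ with the following property. For every estimator based on $(Z_t,W_t)_{t\le T}$, there is a law under which the pairs $(Z_t,W_t)$ are i.i.d., $Z_t\sim\mathcal N(\mu,I_{NP})$, and
\[
T\,\E\norm{\hat\vartheta_T-\Pi_T\mu}^2\ge\mathcal R_{naive}-\varepsilon .
\]
\end{proposition}

The dimension of the covariates is unrestricted here. Together with \eqref{eq:naive}, the proposition shows that the naive estimator is exactly minimax at any one date. The minimax cost of double dipping is thus of order $N$ at a prespecified date and of order $\sqrt N$ on average over dates.

\subsection{Time-varying predictive ability}

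When relative performance changes, the recursion tracks the current conditional expectation $\mu_{(t)}=\E(Z_{t+1}\mid\mathcal F_t)$.

\begin{corollary}\label{cor:drift}
Suppose that $V_{t+1}=Z_{t+1}-\mu_{(t)}$ satisfies Assumption~\ref{ass:mds} and that $\rho=\tau/\sigma<T$. Start \eqref{eq:rec} from any $\mathcal F_T$-measurable $\tilde\mu_T$ with $T\,\E\norm{\tilde\mu_T-\mu_{(T)}}^2\le\tau^2$. Let $\mathcal R_0$ be the right side of \eqref{eq:upper} and $D=\sum_t\{(t+1)\E\norm{\mu_{(t+1)}-\mu_{(t)}}^2\}^{1/2}$. Then
\[
\frac1L\sum_t\E\norm{\tilde\vartheta_t-\Pi_t\mu_{(t)}}^2\le\left(\sqrt{\mathcal R_0}+\frac{D}{\sqrt{\rho L}}\right)^2 .
\]
\end{corollary}

For $T'\geq2T$, a bounded number of breaks at unknown dates, each of squared norm $O(\tau^2/t)$, leaves the order of the bound unchanged. Such a break can move every unit by a few standard errors. The target here is the current mean of a cluster, whereas APUY consider its average over the evaluation period.

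\section{Conclusions}\label{sec:conc}

When accuracy is averaged over evaluation dates, a simple recursion removes most of the cost of double dipping for every clustering procedure. In large Gaussian panels with long evaluation windows, the cost that remains is asymptotically $P\sqrt{(K-1)N}/2$, and no estimator has a smaller worst-case risk over procedures that may use covariates. The recursion also gives a feasible, conservative test of C-EPA for mixing panels of any cross-sectional size. Two questions remain open: the minimax constant for procedures that use only the time averages, and the shortest confidence regions with a given average coverage.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\LARGE Supplement}\end{center}

\noindent Section~\ref{s:upper} proves the upper bounds and the properties of the test. Section~\ref{s:main} proves the minimax theorem, and Section~\ref{s:lower} the other two lower bounds.

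\section{Proofs of the Upper Bounds}\label{s:upper}

\paragraph*{Proof of Lemma~\ref{lem:step}}
On an eigenvector of $M$ with eigenvalue $m\in[0,1]$, the matrix $\sqrt{t+1}\,(I-A)$ has the positive eigenvalue
\[
\sqrt{t+1}-\sqrt{t-\rho m}=\frac{1+\rho m}{\sqrt{t+1}+\sqrt{t-\rho m}}\le\frac{1+\rho m}{2\sqrt{t-\rho}} .
\]
Since $(1+\rho m)^2\le1+(2\rho+\rho^2)m$, part (a) follows. In $\norm{e^+}^2$, the cross term has conditional mean zero, and $(t+1)\norm{Ae}^2=t\norm e^2-\rho e'Me$. Applying part (a) to $\norm{(I-A)V}^2$ gives part (b). \qed

\paragraph*{Proof of Theorem~\ref{thm:upper}}
Let $e_t=\tilde\mu_t-\mu$, $u_t=t\E\norm{e_t}^2$ and $x_t=\E\norm{\Pi_te_t}^2$. Martingale differences are orthogonal, so $u_T\le\tau^2$. Lemma~\ref{lem:step}(b) with $\mathcal A=\mathcal F_t$ and $M=\Pi_t$ gives
\begin{equation}\label{eq:pot}
u_{t+1}+\rho x_t\le u_t+n_t,\qquad n_t=\frac{\tau^2+(2\rho+\rho^2)\sigma^2}{4(t-\rho)}=\frac{\rho(\sigma^2+\sigma\tau)}{2(t-\rho)} .
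\end{equation}
Hence $\rho\sum_tx_t\le\tau^2+\sum_tn_t$. Use $(t-\rho)^{-1}\le t^{-1}T/(T-\rho)$ and divide by $\rho L$. \qed

\paragraph*{Proof of Corollary~\ref{cor:drift}}
Define $u_t$ and $x_t$ as above with $e_t=\tilde\mu_t-\mu_{(t)}$, and let $d_t$ be the $t$th term of $D$. Now \eqref{eq:pot} holds with $u_{t+1}$ replaced by $\bar u_{t+1}=(t+1)\E\norm{\tilde\mu_{t+1}-\mu_{(t)}}^2$. Minkowski's inequality gives $\sqrt{u_{t+1}}\le\sqrt{\bar u_{t+1}}+d_t$. Thus $y_t=u_t+\rho\sum_{s=T}^{t-1}x_s$ satisfies $\sqrt{y_{t+1}}\le\sqrt{y_t+n_t}+d_t$. By induction,
\[
\sqrt{y_{T'}}\le\Big(\tau^2+\sum_tn_t\Big)^{1/2}+D\le\sqrt{\rho L\mathcal R_0}+D .
\]
Since $\rho\sum_tx_t\le y_{T'}$, the result follows. \qed

\paragraph*{Proof of Theorem~\ref{thm:test}}
{\em Step 1: coupling.} Let $\upsilon_1,\upsilon_2,\dots$ be i.i.d.\ uniform variables independent of everything else. By the coupling lemma of \cite{berbee79}, there is a copy $Y^*_{j+1}$ of $Y_{j+1}$ that is measurable with respect to $\mathcal F_{jb}\vee\sigma(Y_{j+1},\upsilon_{j+1})$, is independent of $\mathcal F_{jb}$, and differs from $Y_{j+1}$ with probability at most $\beta(l)$. Let $\mathcal A_j=\mathcal F_{jb}\vee\sigma(\upsilon_1,\dots,\upsilon_j)$. Then $Y^*_{j+1}$ is $\mathcal A_{j+1}$-measurable and independent of $\mathcal A_j$.

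Replace $Y_j$ by $Y_j^*$ for $j\le J'+1$ in all statistics, and leave the $\Pi_t$ unchanged. This changes any probability by at most $(J'+1)\beta(l)=o(1)$. We drop the stars. The $Y_j$ are now i.i.d., and $M_j$ and $\tilde\mu_j$ are $\mathcal A_j$-measurable.

{\em Step 2: the variance estimates.} Let $\Pi$ be a fixed orthogonal projection with $\tr(\Pi\Xi)>0$. The variables $b\norm{\Pi(Y_j-\mu)}^2$ have mean $\tr(\Pi\Xi)$. By Assumption~\ref{ass:mix}(b) and Minkowski's inequality, their second moment is at most $C[\tr(\Pi\Xi)]^2$. Moreover, $b\E\norm{\Pi(\tilde\mu_J-\mu)}^2=\tr(\Pi\Xi)/J$. Therefore
\[
\E\,\big|\tr(\Pi\widehat\Xi)/\tr(\Pi\Xi)-1\big|\le CJ^{-1/2}.
\]
Apply this to $\Pi=I$ and to the projection on the $q$ leading eigenvectors of $\Xi$, for which $\tr(\Pi\widehat\Xi)\le\hat\sigma^2$. With $\varepsilon=J^{-1/4}$, the $\mathcal A_J$-measurable event
\[
\mathcal E=\{\tau^2\le(1+\varepsilon)\hat\tau^2,\ \sigma^2\le(1+\varepsilon)\hat\sigma^2\}
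\]
has probability $1-O(J^{-1/4})$.

{\em Step 3: the recursion.} Let $e_j=\tilde\mu_j-\mu$, $u_j=bj\,\E(\norm{e_j}^2\mid\mathcal A_J)$ and $x_j=b\,\E(e_j'M_je_j\mid\mathcal A_J)$. Note that $\E u_J=\tau^2$. Since $M_j$ is an average of projections of rank at most $q$, we have $\tr(M_j\Xi)\le\sigma^2$. On $\mathcal E$, Lemma~\ref{lem:step}(b) gives
\begin{equation}\label{eq:potb}
u_{j+1}+\rho x_j\le u_j+\frac{n}{j-\rho},\qquad n=(1+\varepsilon)\frac{\hat\tau^2+\hat\sigma\hat\tau}2\le2\hat\tau^2 .
\end{equation}
Because $\rho\le\sqrt J$ and $J'\ge2J$, we have $\sum_{j=J}^{J'}(j-\rho)^{-1}=\{1+o(1)\}L$. Thus, on $\mathcal E$,
\[
\sum_{j=J}^{J'}x_j\le\{1+o(1)\}(\hat\sigma^2+\hat\sigma\hat\tau)\left(\frac{u_J}{\tau^2}+\frac L2\right).
\]
Dividing by $L\hat\kappa=(\hat\sigma^2+\hat\sigma\hat\tau)(1+L/2)$ gives
\begin{equation}\label{eq:undelayed}
\E\Big[\frac{\mathbf 1_{\mathcal E}}{L\hat\kappa}\sum_{j=J}^{J'}b\,e_j'M_je_j\Big]\le1+o(1).
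\end{equation}

{\em Step 4: the delay.} The reported errors sum to $\sum_t\norm{\tilde\vartheta_t-\Pi_t\mu}^2=\sum_{j=J+1}^{J'}b\,e_{j-1}'M_je_{j-1}$. We have $e_{j+1}-e_j=[I-A_j(M_j)](Y_{j+1}-\mu-e_j)$. For $J\ge4$, we also have $j-\rho\ge j/2$, and \eqref{eq:potb} gives $u_j\le u_J+nj$ on $\mathcal E$. By Lemma~\ref{lem:step}(a), on $\mathcal E$,
\[
b\,\E(\norm{e_{j+1}-e_j}^2\mid\mathcal A_J)\le\frac{u_j/j+3\rho^2x_j+4n}{2j^2}\le\frac{C(u_J+\hat\tau^2)}{j^2}+\frac{2x_j}{J}.
\]
Since $L\hat\kappa\ge\hat\sigma\hat\tau\ge\hat\tau^2/\sqrt J$, this and \eqref{eq:undelayed} imply
\[
\E\Big[\frac{\mathbf 1_{\mathcal E}}{L\hat\kappa}\sum_{j=J+1}^{J'}b\norm{e_j-e_{j-1}}^2\Big]=O(J^{-1/2}).
\]
Minkowski's inequality, $M_j\preceq I$ and \eqref{eq:undelayed} now give
\[
\sum_t\omega_t\,\E\big[\mathbf 1_{\mathcal E}\,t\norm{\tilde\vartheta_t-\Pi_t\mu}^2/\hat\kappa\big]\le1+o(1).
\]
Part (a) follows from Markov's inequality. All remainders are bounded in terms of $J$, $J'\beta(l)$ and the constant in Assumption~\ref{ass:mix}(b), which gives the uniformity.

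On the event in part (b), the triangle inequality gives $t\norm{\tilde\vartheta_t-\Pi_t\mu}^2\ge(\sqrt{c_T}-\alpha^{-1/2})^2\hat\kappa$ for large $T$. Part (b) thus follows from the same bound.

{\em Step 5: the size of $\hat\kappa$.} We have $\hat\kappa\le C\hat\sigma\hat\tau$ and $\hat\tau=O_p(\tau)$. Let $\widehat\Xi_0=(b/J)\sum_{j\le J}(Y_j-\mu)(Y_j-\mu)'$, so that $\widehat\Xi\preceq\widehat\Xi_0$. Then $\hat\sigma^2\le\sigma^2+\sqrt q\norm{\widehat\Xi_0-\Xi}$ and $\E\norm{\widehat\Xi_0-\Xi}^2\le C\tau^4/J$. This proves the first claim of part (c).

For i.i.d.\ sub-Gaussian vectors, \cite{kl17} show that the operator norm of $\widehat\Xi_0-\Xi$ is $O_p\{[\lambda_{\max}(\Xi)\tau^2/J]^{1/2}+\tau^2/J\}$. Hence $\hat\sigma^2\le q\lambda_{\max}(\widehat\Xi_0)=O_p(\sigma^2+\tau^2/J)$, which proves the second claim. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{s:main}

Put $r=K-1$ and $q=rP$. For $\Pi^\circ(\Ch_t)$, the upper bound in part (b) is Theorem~\ref{thm:upper} with $\sigma^2=q$ and $\tau^2=NP$. For $\Pi(\Ch_t)$, the overall mean adds $P$ to the risk. Conversely, projecting an estimator of $\Pi(\Ch_t)\mu$ by $\Pi^\circ(\Ch_t)$ does not increase its error. It therefore remains to prove part (a) for $\Pi_t=\Pi^\circ(\Ch_t)$.

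We view elements of $\mathbb R^{NP}$ as $N\times P$ matrices, with a subscript $i$ denoting the $i$th row written as a column. Fix $\eta\in(0,1)$ and an integer $n\ge2$, and set
\[
h=2\eta\sqrt{r/N},\qquad B=\frac{rn\eta^2}{1+\eta/2}.
\]
Constants $C$ depend only on $(K,P,\eta)$. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $N\to\infty$ with $\eta$ and $n$ fixed.

\paragraph*{Step 1: the Bayesian design.}
Draw $\mu\sim\mathcal N(0,I/T)$. Given $\mu$, each $Z_t$ is drawn from $\mathcal N(\mu,I)$ independently of everything drawn before. We call all variables drawn so far, other than $\mu$, the history.

Between observations we add auxiliary variables to the history. To do so, we prescribe their law given the history, and the law of $\mu$ given the history and the new variables. Suppose that averaging the second law over the first returns the current conditional law of $\mu$. Then the two define a joint law, and we draw the new variables from their conditional law given $\mu$ and the history. The partitions will be functions of the history. Given $\mu$, the resulting design belongs to $\mathfrak G$, so its Bayes risk is a lower bound on $\mathcal R^*$.

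We check the averaging condition with the following fact. Let a continuous martingale in $\mathbb R^P$ start at zero and have terminal value $d$ and total quadratic variation $H\preceq\Sigma$, where $\Sigma$ is nonrandom. Then
\begin{equation}\label{eq:embed}
\text{the mixture of }\mathcal N(m+d,\Sigma-H)\text{ over }(d,H)\text{ equals }\mathcal N(m,\Sigma).
\end{equation}
Indeed, if $d_s$ and $H_s$ are the running values, $\exp(\mathrm i x'd_s+x'H_sx/2)$ is a bounded martingale for each $x\in\mathbb R^P$. Its terminal value has mean one, so the two characteristic functions agree.

We divide the dates into episodes, the first starting at $T$. An episode starting at date $t$ has $n$ steps of length $\ell=\lfloor ht\rfloor$. Since $hT\to\infty$, we have $\ell/t=h\{1+o(1)\}$ uniformly in $t\ge T$. We maintain the following property:
\begin{equation}\label{eq:inv}
\text{at the start $t$ of each episode, }\ \mu\mid\text{history}\sim\mathcal N\big(m,I/(2t)\big)\ \text{ for some }m.
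\end{equation}
It holds at $t=T$. From now on we fix an episode and condition on the history at its start. The bounds below depend on the episode only through $\ell/t$, and so they are uniform over episodes.

The partition of step $j$ is drawn at date $t+(j-1)\ell$ and stays in force for $\ell$ dates. Put
\[
\nu=\sqrt\ell\,(\mu-m),\qquad Y_j=\frac1{\sqrt\ell}\sum_{s=t+(j-1)\ell+1}^{t+j\ell}(Z_s-m),\qquad a_j=\frac{\ell}{2t+(j-1)\ell}.
\]
Then $\nu\sim\mathcal N(0,a_1I)$ and $Y_j\mid\nu\sim\mathcal N(\nu,I)$. Also $a_{j+1}=a_j/(1+a_j)$, and each $a_j$ is of exact order $N^{-1/2}$. The construction will not use the deviations of the $Z_s$ from their step averages. They are independent of all other variables of the episode, and we treat them as a randomization of the estimator.

\paragraph*{Step 2: the labels.}
Let $v_1,\dots,v_K\in\mathbb R^r$ be the vertices of a regular simplex with $\sum_kv_k=0$, $\norm{v_k}^2=r$ and $K^{-1}\sum_kv_kv_k'=I_r$. Let $c_0=0$ and $c_j=\eta(1+\eta)^{j-1}$ for $j\ge1$.

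At step 1, each unit receives a uniform label $k_{1i}\in\{1,\dots,K\}$. At each later step it keeps its label with probability $(1+\eta)^{-1/2}$, and otherwise receives a new uniform label. The partition of step $j$ groups the units by label, and we denote its projection $\Pi^\circ$ by $\Pi_j$. With $u_{0i}=0$, the sequence $u_{ji}=\sqrt{c_j}\,v_{k_{ji}}$ is a martingale.

We generate $k_{ji}$ from $k_{j-1,i}$ and a Brownian motion on $[0,1]$. These Brownian motions are the auxiliary variables. We prescribe that they are independent across units and independent of the preceding history. The conditional expectation of $u_{ji}$ along its Brownian motion is a continuous martingale from $u_{j-1,i}$ to $u_{ji}$, bounded in norm by $\sqrt{rc_j}$. Let $\Gamma_{ji}$ be its total quadratic variation, an $r\times r$ matrix. Since $\norm{u_{ji}}^2=rc_j$, the It\^o isometry and the Burkholder--Davis--Gundy inequality give
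\begin{equation}\label{eq:qv}
\E(\tr\,\Gamma_{ji}\mid\text{earlier steps})=r(c_j-c_{j-1}),\qquad \E(\tr\,\Gamma_{ji}/c_j)^{20}\le C .
\end{equation}
Let $U_j$ be the $N\times r$ matrix with rows $u_{ji}'/\sqrt N$. The labels at a given step are i.i.d.\ uniform, and $\Pi_jU_j$ is $U_j$ with its column means removed. By the law of large numbers,
\begin{equation}\label{eq:gram}
U_j'U_j\overset p\longrightarrow c_jI_r,\qquad (\Pi_jU_j)'(\Pi_jU_j)\overset p\longrightarrow c_jI_r .
\end{equation}

\paragraph*{Step 3: linking the labels to the mean.}
At the start of the episode, add to the history an independent $r\times P$ matrix $\xi$ of standard normal entries. The estimator does not observe it. Starting from $m^\circ_1=0$, $\hat\xi_0=0$ and $p_0=I_r$, define recursively
\begin{align*}
o_j&=m^\circ_j-\sum_{l\le j}(U_l-U_{l-1})\hat\xi_{l-1},& p_j&=I_r+\sum_{l\le j}\frac{U_l'U_l}{1+a_l},\\
\hat\xi_j&=p_j^{-1}\sum_{l\le j}\frac{U_l'(Y_l-o_l)}{1+a_l},& m^\circ_{j+1}&=m^\circ_j+a_{j+1}(Y_j-m^\circ_j).
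\end{align*}
These are functions of the labels and of $Y_1,\dots,Y_j$, and $o_j$ does not involve $Y_j$. Let $y_j=\xi-\hat\xi_{j-1}$ and $X_j=\sum_{l\le j}(U_l-U_{l-1})y_l$. Then
\begin{equation}\label{eq:ident}
m^\circ_j+X_j=o_j+U_j\xi .
\end{equation}

For unit $i$, multiply the increments of its continuous martingale in step $j$ by $y_j'$, and join the $n$ pieces. This gives a continuous process in $\mathbb R^P$ that equals $\sqrt NX_{ji}$ at the end of step $j$. Its total quadratic variation is
\[
S_i=\sum_{j=1}^ny_j'\Gamma_{ji}y_j .
\]
Stop this process when the largest eigenvalue of its running quadratic variation reaches $B$. The labels themselves are not stopped. Let $d_{ji}$ and $H_{ji}$ be the increment and the quadratic variation of the stopped process in step $j$. Then $\sum_jH_{ji}\preceq BI_P$.

Suppose that, given the history before step $j$, the rows $\nu_i$ are independent $\mathcal N(m_{ji},\Sigma_{ji})$. This holds for $j=1$ with $m_{1i}=0$ and $\Sigma_{1i}=a_1I_P$. We prescribe that, given also the Brownian motions of step $j$, they are independent and normal with means and covariance matrices
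\[
\bar m_{ji}=m_{ji}+d_{ji}/\sqrt N,\qquad \bar\Sigma_{ji}=\Sigma_{ji}-H_{ji}/N .
\]
The matrix $y_j$ is fixed given the history. By \eqref{eq:embed}, the prescription is therefore admissible provided that $\bar\Sigma_{ji}\succeq0$. After $Y_j$ is observed, Bayes' rule gives
\[
\Sigma_{j+1,i}=\bar\Sigma_{ji}(I_P+\bar\Sigma_{ji})^{-1},\qquad m_{j+1,i}=\bar m_{ji}+\Sigma_{j+1,i}(Y_{ji}-\bar m_{ji}).
\]
The map $x\mapsto x/(1+x)$ is increasing and 1-Lipschitz on $[0,\infty)$. Applying it to the eigenvalues of $\bar\Sigma_{ji}$, we find by induction that
\begin{equation}\label{eq:cov}
0\preceq a_{j+1}I_P-\Sigma_{j+1,i}\preceq a_jI_P-\bar\Sigma_{ji}\preceq\frac1N\sum_{l\le j}H_{li}\preceq\frac BNI_P .
\end{equation}
For large $N$ we have $a_j>B/N$, so the same induction shows that $\bar\Sigma_{ji}\succeq0$.

To restore \eqref{eq:inv} at the end of the episode, the rows of $\nu$ must have covariance $a^*I_P$, where $a^*=\ell/(2t+2n\ell)$. For large $N$,
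\[
a_{n+1}-a^*=\frac{n\ell^2}{(2t+n\ell)(2t+2n\ell)}=\{1+o(1)\}\frac{rn\eta^2}{N}>\frac BN .
\]
Hence $\Sigma_{n+1,i}\succeq a^*I_P$ by \eqref{eq:cov}. Write $\nu_i$ as the sum of an $\mathcal N(m_{n+1,i},\Sigma_{n+1,i}-a^*I_P)$ variable and an independent $\mathcal N(0,a^*I_P)$ variable, and add the first to the history. This restores \eqref{eq:inv} exactly and completes the construction.

\paragraph*{Step 4: comparison with a linear model.}
Let $\mathbb P$ be the joint law of $\xi$, the Brownian motions and $Y_1,\dots,Y_n$. Under $\mathbb P$, given the preceding variables, the rows of $Y_j$ are independent $\mathcal N(\bar m_{ji},I_P+\bar\Sigma_{ji})$. Let $\mathbb Q$ be the law obtained by drawing instead
\begin{equation}\label{eq:linear}
Y_j=o_j+U_j\xi+\sqrt{1+a_j}\,G_j,
\end{equation}
where $\xi$, the Brownian motions and the standard normal matrices $G_j$ are independent. The quantities $\bar m_j$, $\bar\Sigma_{ji}$ and so on are defined under $\mathbb Q$ by the same recursions. Let $\delta_j=\bar m_j-o_j-U_j\xi$. We claim that
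\begin{equation}\label{eq:delta}
\E_{\mathbb Q}\norm{\delta_j}\le Cn^{-2}+o(1),\qquad j=1,\dots,n .
\end{equation}
Let $\bar X_j$ have rows $\sum_{l\le j}d_{li}/\sqrt N$, and let $E_j=\bar m_j-m^\circ_j-\bar X_j$. By \eqref{eq:ident}, $\delta_j=E_j+\bar X_j-X_j$. We bound the two parts under $\mathbb Q$.

Given the Brownian motions, \eqref{eq:linear} is a Gaussian linear model. The posterior mean of $\xi$ after $Y_1,\dots,Y_j$ is $\hat\xi_j$, and the columns of $\xi-\hat\xi_j$ are independent $\mathcal N(0,p_j^{-1})$. Consequently, $(y_1,\dots,y_n)$ is conditionally centered Gaussian with independent columns, and corresponding columns of $y_j$ and $y_l$ have covariance $p_{\max(j,l)-1}^{-1}\preceq I_r$. By \eqref{eq:gram},
\begin{equation}\label{eq:prec}
p_j\overset p\longrightarrow\Big(1+\sum_{l\le j}c_l\Big)I_r=(1+\eta)^jI_r .
\end{equation}
It follows that $S_1$ has fourth moments bounded in $N$ and converges in distribution to
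\[
S=\sum_{j=1}^n(1+\eta)^{1-j}z_j'\Gamma_{j1}z_j .
\]
Here the entries of $z_j$ form independent stationary Gaussian AR(1) sequences with unit variance and coefficient $(1+\eta)^{-1/2}$, independent of the $\Gamma_{j1}$.

Let $\gamma_j=(1+\eta)^{1-j}\tr\,\Gamma_{j1}$. Given the $\Gamma_{j1}$, the matrix $S$ has mean $(\sum_j\gamma_j)I_P$. Each of its entries is a Gaussian quadratic form with variance at most $C\sum_j\gamma_j^2$, because the AR(1) covariance matrix has eigenvalues at most $C$. The 20th central moment of such a form is at most a constant times the tenth power of its variance. By \eqref{eq:qv}, $\E\gamma_j^{20}\le C$, and $\gamma_j$ has conditional mean $r\eta^2/(1+\eta)$ for $j\ge2$. Applying Burkholder's inequality to $\sum_j\gamma_j$, we obtain
\[
\E\Big\lVert S-\frac{rn\eta^2}{1+\eta}I_P\Big\rVert^{20}\le Cn^{10}.
\]
Since $B-rn\eta^2/(1+\eta)\ge n/C$, this gives $\Pr[\lambda_{\max}(S)\ge B]\le Cn^{-10}$ and $\E(\tr\,S)^2\le Cn^2$.

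Under $\mathbb Q$, the joined process of Step 3 is a square integrable martingale in the filtration generated by $\xi$, all the $G_j$ and the running Brownian motions. The vector $\sqrt N(X_{ji}-\bar X_{ji})$ is its increment after the stopping time. The units are exchangeable, so
\[
\E_{\mathbb Q}\norm{X_j-\bar X_j}^2\le\E_{\mathbb Q}\big[\tr(S_1)\mathbf 1\{\lambda_{\max}(S_1)\ge B\}\big]\le Cn^{-4}+o(1),
\]
by the Cauchy--Schwarz inequality and the portmanteau lemma.

For the other part, $E_1=0$, and the recursions give
\[
E_{j+1,i}=(I_P-\Sigma_{j+1,i})E_{ji}+(\Sigma_{j+1,i}-a_{j+1}I_P)(Y_{ji}-m^\circ_{ji})-\Sigma_{j+1,i}\bar X_{ji}.
\]
By \eqref{eq:cov}, $\norm{E_{j+1}}\le\norm{E_j}+(B/N)\norm{Y_j-m^\circ_j}+a_1\norm{\bar X_j}$. We have $\E_{\mathbb Q}\norm{\bar X_j}^2\le PB$, and $\E_{\mathbb Q}\norm{Y_j-m_j^\circ}=O(\sqrt N)$ by \eqref{eq:ident} and \eqref{eq:linear}. Hence $\E_{\mathbb Q}\norm{E_j}=O(N^{-1/2})$, which proves \eqref{eq:delta}.

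The conditional laws of $Y_j$ under $\mathbb P$ and $\mathbb Q$ are Gaussian, with covariance matrices $\succeq I$. Their means differ by $\delta_j$. By \eqref{eq:cov}, their covariance matrices differ by at most $B\sqrt{P/N}$ in Frobenius norm. By Pinsker's inequality, their total variation distance is at most $\norm{\delta_j}+O(N^{-1/2})$. All other conditional laws coincide. Coupling the two processes step by step gives
\begin{equation}\label{eq:tv}
d_{TV}(\mathbb P,\mathbb Q)\le\sum_{j=1}^n\E_{\mathbb Q}\norm{\delta_j}+o(1)\le C/n+o(1).
\end{equation}

\paragraph*{Step 5: the Bayes risk.}
Consider a date $s$ at which the partition of step $j$ is in force, and let $\vartheta=\sqrt\ell\,(\hat\vartheta_s-\Pi_jm)$. This is a function of the labels, of $Y_1,\dots,Y_j$ and of an independent randomization. The function $\varphi(x)=\min(\norm x^2,1)$ is bounded by one and is 2-Lipschitz. By Step 3, $\E\norm{\Pi_j(\nu-\bar m_j)}^2\le qa_1=o(1)$. Using \eqref{eq:tv} and then \eqref{eq:delta},
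\begin{align*}
\ell\,\E\norm{\hat\vartheta_s-\Pi_j\mu}^2&\ge\E_{\mathbb P}\,\varphi(\vartheta-\Pi_j\bar m_j)-o(1)\\
&\ge\E_{\mathbb Q}\,\varphi(\vartheta-\Pi_jo_j-\Pi_jU_j\xi)-C/n-o(1).
\end{align*}
Under $\mathbb Q$, given the Brownian motions and $Y_1,\dots,Y_j$, the matrix $\Pi_jU_j\xi$ is Gaussian with mean $\Pi_jU_j\hat\xi_j$. A ball of given radius has the largest Gaussian probability when it is centered at the mean \citep{anderson55}. The last expectation is therefore at least $\E_{\mathbb Q}\varphi[\Pi_jU_j(\xi-\hat\xi_j)]$. By \eqref{eq:gram} and \eqref{eq:prec}, this converges to
\[
\psi(\eta)=\E\min\Big\{\frac{\eta}{1+\eta}\chi^2_q,\,1\Big\}.
\]

Each step has $\ell$ dates, so it contributes at least $\psi(\eta)-C/n-o(1)$ to the sum of expected squared errors. Each episode multiplies the date by $1+nh\{1+o(1)\}$. Since $T'\ge2T$, the complete episodes in the window contain $\{1+o(1)\}L/h$ steps. As $P\sqrt{rN}/2=q\eta/h$, we conclude that
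\[
\liminf_{N\to\infty}\frac{\mathcal R^*}{P\sqrt{rN}/2}\ge\frac{\psi(\eta)-C/n}{q\eta}.
\]
Let $n\to\infty$ and then $\eta\to0$. By dominated convergence, the right side tends to one. \qed

\section{Proofs of the Other Lower Bounds}\label{s:lower}

\paragraph*{Proof of Theorem~\ref{thm:averages}}
Let $d=\lfloor\sqrt N/2\rfloor$. By the Varshamov--Gilbert bound, there is a set $\mathcal X\subset\{-1,1\}^d$ with $|\mathcal X|\ge e^{d/8}$ whose elements differ in at least $d/4$ entries. Thus $\norm{x-\tilde x}^2\ge d$ for distinct $x,\tilde x\in\mathcal X$.

{\em Step 1: one block.} Let $x^*$ be uniform on $\mathcal X$, and observe a $d$-dimensional Brownian motion with drift $x^*$ up to time $v$. Let $p_x(v)$ be the posterior probabilities and $\bar x(v)$ the posterior mean. Call the posterior undecided if $p_x(v)\in[1/3,2/3]$ for some $x$, and let $\pi(v)$ be the probability of this event. We claim that, for large $d$,
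\begin{equation}\label{eq:undecided}
\int_{1/100}^8\pi(v)\,dv\ge\frac1{20d}.
\end{equation}

Let $f(p)=\int_{1/3}^{2/3}\max(p-z,0)\,dz$ and $F(v)=\E\sum_xf[p_x(v)]$. Then $0\le f(p)\le p^2/2$ and $f(p)\ge(p-1/2)/3$. Let $s(v)=\E\max_xp_x(v)$, which is the largest attainable probability of guessing $x^*$. It follows that $[s(v)-1/2]/3\le F(v)\le s(v)/2$.

The mutual information between $x^*$ and the observation is at most $vd/2$, so Fano's inequality gives $s(v)\le4v+o(1)$. A union bound for maximum likelihood gives $s(v)\ge1-2^de^{-vd/8}$. Therefore $F(8)-F(1/100)\ge1/6-1/50-o(1)\ge1/10$.

By Bayes' rule and It\^o's formula, $p_x$ is a martingale with quadratic variation $p_x^2\norm{x-\bar x}^2dv\le4d\,p_x^2\,dv$. The function $f$ is continuously differentiable, with $f''=\mathbf 1_{[1/3,2/3]}$ except at two points. Since $\sum_xp_x^2\le1$, It\^o's formula gives $F(8)-F(1/100)\le2d\int_{1/100}^8\pi(v)\,dv$. This proves \eqref{eq:undecided}.

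{\em Step 2: the prior.} By the theorem of \cite{kashin77}, there is an absolute constant $c_0\in(0,1]$ such that $\mathbb R^{N/2}$ has a subspace of dimension $\lfloor N/4\rfloor$ on which $\sum_i|y_i|\ge c_0\sqrt{N/2}\,\norm y$. Map it into $\mathbb R^N$ by $y\mapsto(y,-y)/\sqrt2$. For a vector $w$ in the image, let $g(w)=(\mathrm{sign}\,y,-\mathrm{sign}\,y)/\sqrt N$, with $\mathrm{sign}\,0=1$. Then $g(w)'w\ge c_0\norm w$. The signs of $g(w)$ define two clusters of equal size, for which $\Pi^\circ=g(w)g(w)'$.

Since $d^2\le\lfloor N/4\rfloor$, there are linear isometries $\iota_1,\dots,\iota_d$ from $\mathbb R^d$ into this image with orthogonal ranges. Given $u_1,\dots,u_d\in[1/200,8]$, let
\[
\mu=\sum_{b=1}^d\sqrt{u_b/T}\;\iota_bx_b^*,\qquad x_b^*\text{ independent and uniform on }\mathcal X .
\]
At date $t$, the $x_b^*$ are independent under the posterior, which depends on the data only through $\bar Z_t$. Block $b$ is in the situation of Step 1 with $v=u_bt/T$.

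Suppose for the moment that the $u_b$ are independent, uniform on $[1/200,8]$ and known. For $T\le t<2T$, the density of $v$ is at least $1/16$ on $[1/100,8]$. By \eqref{eq:undecided}, each block is undecided with probability at least $1/(320d)$, independently of the others. Some block is thus undecided with probability at least $c_1=1-e^{-1/320}$. We can therefore fix $u_1,\dots,u_d$ so that
\begin{equation}\label{eq:some}
\sum_t\omega_t\Pr[\text{some block is undecided at date }t]\ge c_1 .
\end{equation}

{\em Step 3: the procedure.} If no block is undecided, output a fixed balanced partition. Otherwise, take the first undecided block $b$ and the first $x$ with $p_x\in[1/3,2/3]$, and output the partition given by $g=g[\iota_b(x-\bar x)]$. All elements of $\mathcal X$ have norm $\sqrt d$, so
\[
x'(x-\bar x)=\tfrac12\sum_{\tilde x}p_{\tilde x}\norm{x-\tilde x}^2\ge d/6,
\]
and hence $\norm{x-\bar x}\ge\sqrt d/6$.

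Under the posterior, $\zeta=g'\iota_b(x-x_b^*)$ vanishes with probability at least $1/3$, has mean at least $c_0\sqrt d/6$, and is at most $2\sqrt d$. Hence $\zeta\ge c_0\sqrt d/12$ with probability at least $c_0/24$. Given the data and the other blocks, $g'\mu$ is a constant minus $\sqrt{u_b/T}\,\zeta$. Any estimator therefore satisfies
\[
\norm{\hat\vartheta_t-gg'\mu}\ge|g'\hat\vartheta_t-g'\mu|\ge\frac{c_0\sqrt d}{24\sqrt{200T}}
\]
with posterior probability at least $c_0/24$. Together with \eqref{eq:some}, this proves the bound on average over the prior, and hence for some $\mu$. \qed

\paragraph*{Proof of Proposition~\ref{prop:fixed}}
The covariates will reveal $\bar Z_T-\mu$ up to its sign and almost nothing else. They use the masking device of private simultaneous messages \citep{fkn94}, in a version in which the participants are not known in advance \citep{bgik16}.

Fix an integer $M>T$. The parameters of the law are $\mu$, a sign $s\in\{-1,1\}$ and masks $\zeta_{A,x}\in\mathbb R^{NP}$. There is one mask for each $T$-element set $A\subset\{1,\dots,M\}$ and each $x\in A$, and $\sum_{x\in A}\zeta_{A,x}=0$. Independently over $t$, draw $Z_t\sim\mathcal N(\mu,I)$ and an independent index $x_t$, uniform on $\{1,\dots,M\}$. Let
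\[
W_t=\big(x_t,\ \{s(Z_t-\mu)+\zeta_{A,x_t}\}_{A\ni x_t}\big).
\]
The pairs $(Z_t,W_t)$ are i.i.d. With probability at least $1-T^2/M$, the indices are distinct. In that case, averaging the entries of $W_1,\dots,W_T$ that belong to $A^*=\{x_1,\dots,x_T\}$ gives $D=s(\bar Z_T-\mu)$. The procedure selects the first partition that maximizes $\norm{\Pi D}$. If the indices are not distinct, it selects a fixed partition.

Give the parameters independent priors. Let $s$ be uniform and $\mu\sim\mathcal N(0,\kappa_1I)$. Independently for each $A$, let the masks be $T$ i.i.d.\ $\mathcal N(0,\kappa_2I)$ vectors minus their average.

Condition on $\mu$, $s$, the $Z_t$ and distinct indices. For $A\ne A^*$, fewer than $T$ masks enter the data, and their joint law is a nondegenerate Gaussian. For $A^*$, the observed entries are $D+s(Z_t-\bar Z_T)+\zeta_{A^*,x_t}$. The shift $\{s(Z_t-\bar Z_T)\}_t$ lies in the zero-sum subspace, on which the masks are nondegenerate. As $\kappa_2\to\infty$, deleting this shift, and the shifts for all $A\ne A^*$, changes the joint law by $o(1)$ in total variation. After this change, the covariates are a function of $D$ and independent noise.

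Next, the law of $\bar Z_T-\mu$ given $Z_1,\dots,Z_T$ is normal with mean $\bar Z_T/(1+\kappa_1T)$ and covariance matrix $\kappa_1I/(1+\kappa_1T)$. As $\kappa_1\to\infty$, replacing it by $\mathcal N(0,I/T)$ also changes the joint law by $o(1)$.

Under the modified law, $D\sim\mathcal N(0,I/T)$, and given all the data $\mu$ equals $\bar Z_T+D$ or $\bar Z_T-D$ with equal probabilities. For all vectors $y,e$ and all $\Gamma>0$,
\[
\tfrac12\min(\norm{y-e}^2,\Gamma)+\tfrac12\min(\norm{y+e}^2,\Gamma)\ge\min(\norm e^2,\Gamma/2).
\]
Returning to the original law, every estimator satisfies
\[
\E\min\big(T\norm{\hat\vartheta_T-\Pi_T\mu}^2,\Gamma\big)\ge\E\min\big(\max_\Pi\norm{\Pi G}^2,\Gamma/2\big)-\Gamma\{T^2/M+o(1)\}.
\]
Choose $\Gamma$, then $M$, then $\kappa_1$ and $\kappa_2$ large enough that the right side exceeds $\mathcal R_{naive}-\varepsilon$. The bound then holds for some value of the parameters. \qed

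\end{document}
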